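# Classification of symmetric dualities for non-differentiable convex multiobjective programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classes of multiobjective programs possess a symmetric duality, that is, an inclusion-reversing map of the class into itself under which the dual of the dual is the primal. We list all such dualities for proper closed convex programs in $n\geq1$ free variables, ordered by a closed, pointed, solid cone, with objective values in a prescribed closed convex upper set. If the values are unrestricted, one exists only for a single objective. For the Pareto order, one exists exactly when one objective is unrestricted and the others are bounded below through a symmetric, non-negative, non-singular matrix.

The proof rests on a rigidity theorem for non-degenerate closed convex cones lying between a given pointed cone and a given solid cone. In dimension at least three, every order isomorphism between two such classes is linear on each component of the region between the given cones. Finally, for two or more Pareto objectives, no duality acts block by block on mixed programs. This last result needs no convexity, provided the classes contain the proper linear programs and are closed under taking sections.

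**MS Classification:** 90C29; 90C46; 52A41.

**Keywords:** symmetric duality, multiobjective programming, order isomorphism, generalized convexity, support function

## 1 Introduction

Since the work of Dorn [1] and Dantzig et al. [2], the aim of symmetric duality has been to assign to each program a dual of the same kind, whose own dual is the program one started from. Weir and Mond [3] took up this aim for several objectives, and Mond and Schechter [4] for objectives containing support functions. Mixed models, whose objectives are sums over two blocks of variables, were studied by Bector et al. [5] and Mishra et al. [6]. Li and Gao [7] proved weak, strong and converse duality for a non-differentiable multiobjective mixed model under generalized convexity.

However, the weak duality theorem of [7] compares only solutions carrying the same weight vector $\lambda$, and the strong and converse theorems freeze $\lambda$ in the other program. Duals that leave the weight free usually change the type of the problem. This happens in the matrix problems of Gale et al. [8], in conjugate duality [9], in geometric duality [10,11] and in set optimization [12]. One would like to know whether multiobjective programs have a symmetric duality without a frozen weight and, if so, what it must be.

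For one objective, Artstein-Avidan and Milman [13] showed that the Legendre transform is, up to affine changes, the only order-reversing involution of the closed convex functions. Similar results are known for non-negative convex functions vanishing at the origin [14], for convex bodies, cones and sets [15-17], for functions on a prescribed convex domain [18], and in Banach spaces [19,20]. Each treats particular classes, and as far as we know none covers multiobjective programs.

In this paper, we follow [13] in requiring a duality to reverse inclusions, and we obtain three main results.

- Theorem 3.1 is a rigidity theorem for the cones between an arbitrary pointed cone and an arbitrary solid cone, in dimension at least three.
- Theorem 3.3 lists all symmetric dualities of proper convex programs in free variables with objective values in a prescribed set. It shows that unrestricted objectives require a frozen weight, and it identifies exactly the restrictions on the values under which the weight can be released.
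- Theorem 3.5 shows that, for two or more Pareto objectives, generalized convexity cannot yield a duality acting separately on the blocks of a mixed program. It applies to classes that contain the proper linear programs and are closed under sections.

These results do not conflict with [3-7], where the symmetry is that of a kernel and the weight is shared.

The plan of recognizing points through the order and then using projective geometry comes from [13-18]. In our setting only some lines can be recognized. Shiffman [21] proved a local projective theorem for continuous maps preserving an open family of lines, and we prove directly the variant that we need.

## 2 Preliminaries

All spaces are Euclidean. A cone is convex and contains the origin. It is *pointed* if it contains no line and *solid* if it has interior points. We write $[x]=\mathbf R_+x$ and $C^*=\{h:h^Tx\geq0\ \ \forall x\in C\}$. The following standard facts are used freely [22].

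- A closed cone $C$ satisfies $C^{**}=C$. It is pointed if and only if $C^*$ is solid. In that case $\operatorname{int}C^*$ consists of the functionals positive on $C\setminus\{0\}$.
- A non-zero pointed closed cone has a compact base and is generated by its extreme rays.
- If $C_1,C_2$ are closed cones and $C_1\cap(-C_2)=\{0\}$, then $C_1+C_2$ is closed.
- For a solid cone $B$, we have $B+\operatorname{int}B=\operatorname{int}B$. A convex subset of $B$ that meets $\operatorname{int}B$ has its relative interior in $\operatorname{int}B$.

Let $K\subset\mathbf R^l$ be a closed, pointed, solid ordering cone. The Pareto order is $K=\mathbf R^l_+$.

**Definition 2.1** A *program* in $n$ variables is a non-empty closed set $E\subset\mathbf R^n\times\mathbf R^l$ with $E+(\{0\}\times K)=E$. It is *convex* if $E$ is convex and *linear* if $E$ is a convex polyhedron. It is *proper* if there are $\lambda\in\operatorname{int}K^*$, $y\in\mathbf R^n$ and $\alpha\in\mathbf R$ such that
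$$\lambda^Tp\geq y^Tx+\alpha\quad\forall(x,p)\in E.$$

The variables include both decisions and right-hand sides. For example, minimizing $f(x)$ subject to $h(x)\leqq u$ is recorded as $\{(x,u,p):h(x)\leqq u,\ p\in f(x)+K\}$.

Let $U\subset\mathbf R^l$ be a non-empty closed convex set with $U+K=U$. We denote by $\mathcal M(n,K,U)$ the class of proper convex programs contained in $\mathbf R^n\times U$.

**Definition 2.2** A bijection $T$ between two classes of sets is an *order isomorphism* if $E\subset F\Leftrightarrow TE\subset TF$, and a *duality* if $E\subset F\Leftrightarrow TF\subset TE$. A duality of a class onto itself is *symmetric* if $TTE=E$ for every $E$.

Inclusions are reversed whenever the dual consists of all points satisfying some weak duality relation against every point of the primal. The classical scalar pairs fit this definition. For a finite convex-concave kernel $k$, put
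$$\Phi(x,u)=\sup_{y\geqq0}\{k(x,y)-u^Ty\},\qquad\Psi(y,v)=\sup_{x\geqq0}\{-k(x,y)-v^Tx\}$$
for $x\geqq0$ and $y\geqq0$, with the value $+\infty$ elsewhere. These are the perturbed primal and dual objectives, and $\Psi(y,v)=\Phi^*(-v,-y)$.

**Definition 2.3** A *frame* in a space $V$ is a pair $(A,B)$ of closed cones with $A\subsetneq B$, $A$ pointed and $B$ solid. We denote by $\mathcal P(A,B)$ the class of closed cones $C$ such that
$$A\subset C\subset B,\qquad C\cap(-A)=\{0\},\qquad C\cap\operatorname{int}B\neq\emptyset.$$
We also put
$$\Omega=\operatorname{int}B\setminus(A\cup(-A)),\qquad\langle x\rangle=A+[x].$$

Primes denote the corresponding objects for a second frame $(A',B')$ in $V'$. The open set $\Omega$ is non-empty when $\dim V\geq2$. A closed cone lying between two members of $\mathcal P(A,B)$ is again a member. So if two members have an upper bound in the class, their least upper bound is the closure of their sum.

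**Definition 2.4** A member of $\mathcal P(A,B)$ is *elementary of the first kind* if it equals $\langle x\rangle$ with $x\in\operatorname{int}B$. It is *elementary of the second kind* if it equals $\{x\in B:h^Tx\geq0\}$ with $h\in\operatorname{int}A^*$. A subclass is *rich* if it contains all elementary members.

If $A$ and $B$ are polyhedral, every subclass containing the polyhedral members is rich.

**Lemma 2.1** (a) The map $C\mapsto C^*$ is a duality of $\mathcal P(A,B)$ onto $\mathcal P(B^*,A^*)$. It exchanges the two kinds of elementary members.

(b) Every $C\in\mathcal P(A,B)$ satisfies
$$C=\operatorname{cl}\big(A\cup(C\cap\Omega)\big).\tag{1}$$
Moreover, $C$ is the closed convex hull of a non-empty family of elementary members, and the intersection of a non-empty family of elementary members.

**Proof.** By separation, $C\cap(-A)=\{0\}$ if and only if $C^*$ meets $\operatorname{int}A^*$. Likewise, $C$ meets $\operatorname{int}B$ if and only if $C^*\cap(-B^*)=\{0\}$. Together with $\langle x\rangle^*=\{h\in A^*:h^Tx\geq0\}$, this gives (a).

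The set $C\cap\operatorname{int}B$ is dense in $C$ and contained in $A\cup\Omega$. For each of its points $x$, the cone $\langle x\rangle$ is an elementary member contained in $C$. This proves (1) and the assertion on hulls. The assertion on intersections follows by (a). ∎

The next lemma is the usual Dedekind-MacNeille extension argument.

**Lemma 2.2** An order isomorphism $T:\mathcal R\to\mathcal R'$ between rich subclasses extends to an order isomorphism of $\mathcal P(A,B)$ onto $\mathcal P(A',B')$.

**Proof.** Let $\tilde TC$ be the closed convex hull of the cones $TD$ with $D\in\mathcal R$ and $D\subset C$. By Lemma 2.1(b), $\tilde TC$ lies between two members of $\mathcal R'$, and
$$C\subset F\iff\tilde TC\subset TF\qquad(F\in\mathcal R).$$
The map $\tilde T$ extends $T$ and preserves inclusions. Construct $\tilde R$ from $R=T^{-1}$ in the same way. Then $C$ and $\tilde R\tilde TC$ are contained in the same members of $\mathcal R$, so they are equal by Lemma 2.1(b). Similarly, $\tilde T\tilde R$ is the identity. ∎

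## 3 Classification of multiobjective symmetric dualities

**Theorem 3.1** (Rigidity). Let $d=\dim V\geq3$, and let $T$ be an order isomorphism between rich subclasses of $\mathcal P(A,B)$ and $\mathcal P(A',B')$. Then $\dim V'=d$, and there is a bijection $\Omega_0\mapsto\Omega_0'$ between the components of $\Omega$ and those of $\Omega'$ with the following property. For each $\Omega_0$ there is an invertible linear map $L$ such that $L\Omega_0=\Omega_0'$ and
$$TC\cap\Omega_0'=L(C\cap\Omega_0)\quad\text{for all }C\text{ in the domain of }T.\tag{2}$$
If $\Omega$ is connected and $A,A'$ have empty interior, then $LA=A'$, $LB=B'$ and $TC=LC$ for all such $C$.

**Proof.** By Lemma 2.2, we may assume that $T$ maps $\mathcal P=\mathcal P(A,B)$ onto $\mathcal P(A',B')$.

*Step 1. $T$ induces a map of rays.* Let $\Sigma$ be the set of $x\in B\setminus(A\cup(-A))$ such that $x+A$ meets $\operatorname{int}B$. The last condition is equivalent to $\langle x\rangle\cap\operatorname{int}B\neq\emptyset$. Clearly $\Omega\subset\Sigma$.

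For $x\in\Sigma$, the cone $\langle x\rangle$ is a pointed member of $\mathcal P$. Suppose $x=(a_1+s_1x)+(a_2+s_2x)$ with $a_i\in A$ and $s_i\geq0$. Then $(1-s_1-s_2)x\in A$, so $s_1+s_2=1$ and $a_1=a_2=0$. Thus $[x]$ is an extreme ray of $\langle x\rangle$, and it is the only one not contained in $A$.

Call $C\in\mathcal P$ *irreducible* if it is neither the least member of $\mathcal P$ nor the least upper bound of two strictly smaller members. We claim that the irreducible members are exactly the cones $\langle x\rangle$ with $x\in\Sigma$.

Let $x\in\Sigma$. If $C_1,C_2\subsetneq\langle x\rangle$ are members, neither contains $x$. Their sum is closed because $\langle x\rangle$ is pointed, and it misses $x$ because $[x]$ is extreme. So $\langle x\rangle$ is not their least upper bound. Nor is it the least member. Indeed, if $0\neq a\in A$, then $\langle x+a\rangle$ is a strictly smaller member. If $A=\{0\}$, other rays of $\Omega$ are members not containing $x$.

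Conversely, let $C$ be irreducible, so that $C\neq A$. Suppose that $C$ contains a line $\mathbf Ry$. Then $y\notin A\cup(-A)$, so there are $h_1,h_2\in A^*$ with $h_1^Ty>0>h_2^Ty$. Put
$$C_i=\{z\in C:h_i^Tz\geq0\}.$$
For $z\in C$ and large $t$, we have $z+ty\in C_1$ and $z-ty\in C_2$. Hence both cones meet $\operatorname{int}B$, and $C_1+C_2=C$ because $-y\in C_2$. Both are members strictly smaller than $C$, a contradiction.

So $C$ is pointed and has a compact base $Z$. Suppose that $Z$ has two extreme points $z_1,z_2$ outside $A$. Choose disjoint open neighbourhoods $N_i$ of $z_i$ that avoid $A$ and a fixed relative interior point of $Z$. The cone generated by $Z\setminus N_i$ is a member of $\mathcal P$ and misses $z_i$. The union of these two cones is $C$, again a contradiction. Hence $C$ has exactly one extreme ray $[x]$ outside $A$, and $C=\langle x\rangle$ with $x\in\Sigma$. This proves the claim.

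Since $T$ preserves irreducibility, it induces a bijection $\tau$ from the rays of $\Sigma$ onto the rays of $\Sigma'$. Writing $\tau(x)$ for the image of $[x]$, we have $T\langle x\rangle=A'+\tau(x)$ and
$$x\in C\iff\tau(x)\subset TC\qquad(x\in\Sigma,\ C\in\mathcal P).\tag{3}$$

*Step 2. $\tau$ preserves certain plane cones.* Call a pair $x,y\in\Sigma$ *free* if it is linearly independent and $\operatorname{span}\{x,y\}\cap A=\{0\}$. All non-zero points of $\operatorname{cone}(x,y)$ then belong to $\Sigma$. Write $\tau(x)=[x']$ and $\tau(y)=[y']$. We show that $x',y'$ is free and that
$$\tau\text{ maps the rays of }\operatorname{cone}(x,y)\text{ onto those of }\operatorname{cone}(x',y').\tag{4}$$

The cone $C=A+\operatorname{cone}(x,y)$ belongs to $\mathcal P$ and is the least upper bound of $\langle x\rangle$ and $\langle y\rangle$. Therefore $TC$ is the closure of $A'+\operatorname{cone}(x',y')$. This sum is already closed, because $TC\cap(-A')=\{0\}$.

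Let $0\neq z\in\operatorname{cone}(x,y)$. We check that $\langle z\rangle$ is maximal among the irreducible members contained in $C$. Suppose $z=a+sw$ with $a\in A$, $s>0$ and $w\in C$. Write $w=a_1+w_1$ with $a_1\in A$ and $w_1\in\operatorname{cone}(x,y)$. Then
$$a+sa_1\in A\cap\operatorname{span}\{x,y\}=\{0\},$$
so $a=0$ and $[w]=[z]$.

Now write $\tau(z)=[a'+w']$ with $a'\in A'$ and $w'\in\operatorname{cone}(x',y')$. Then $w'\in\Sigma'$ and $T\langle z\rangle\subset A'+[w']\subset TC$. Maximality gives $\tau(z)=[w']$. Thus $\tau$ maps $\operatorname{cone}(x,y)$ into $\operatorname{cone}(x',y')$. As $\tau$ is injective, $x'$ and $y'$ are independent.

Suppose that $0\neq\alpha x'+\beta y'\in A'$. Since $TC\cap(-A')=\{0\}$, one coefficient is positive, say $\alpha$. If $\beta\leq0$, then $x'\in A'+[y']$, so $x\in\langle y\rangle$. If $\beta>0$, then $\operatorname{cone}(x',y')$ is covered by $A'+[x']$ and $A'+[y']$, so $x+y$ lies in $\langle x\rangle$ or $\langle y\rangle$. Both conclusions contradict the maximality just proved. Hence $x',y'$ is free. The same argument for $T^{-1}$ now gives (4).

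*Step 3. $\tau$ is linear on these plane cones.* Call a free pair *admissible* if both vectors lie in $\operatorname{int}B$. The admissible pairs form an open subset of $V\times V$. Let $x,y$ be admissible. By (4), there is an injective function $g:\mathbf R_+\to\mathbf R_+$ with $g(0)=0$ and
$$\tau(x+ty)=[x'+g(t)y'].$$
We show that $g$ is linear, using von Staudt's construction of harmonic points.

Fix $0\leq s<t$ and put
$$u=x+sy,\quad v=x+ty,\quad u'=x'+g(s)y',\quad v'=x'+g(t)y'.$$
If $z\in\operatorname{cone}(x,y)$ avoids finitely many lines, the six pairs
$$(u,z),\quad(v,z),\quad(u+v,z),\quad(u+z,y),\quad(u+z,v),\quad(v+z,u)$$
are independent, and hence admissible. Since $d\geq3$, we can move $z$ slightly out of $\operatorname{span}\{x,y\}$ and keep them admissible.

Let $\tau(z)=[z']$. The ray $\tau(u+v)$ passes through the relative interior of $\operatorname{cone}(x',y')$. If $z'$ belonged to $\operatorname{span}\{x',y'\}$, then by (4) the images of $\operatorname{cone}(u+v,z)$ and $\operatorname{cone}(x,y)$ would share more than one ray. The cones themselves share only one, so $x',y',z'$ are independent.

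Scale $z'$ so that $\tau(u+z)=[u'+z']$. Since $v+z$ lies in both $\operatorname{cone}(v,z)$ and $\operatorname{cone}(u+z,y)$, (4) gives
$$\tau(v+z)=[v'+z'].$$
Since $u+v+z$ lies in both $\operatorname{cone}(u+z,v)$ and $\operatorname{cone}(v+z,u)$, we obtain
$$\tau(u+v+z)=[u'+v'+z'].$$
Finally, $u+v+z\in\operatorname{cone}(u+v,z)$, which forces $\tau(u+v)=[u'+v']$. In other words,
$$g\Big(\frac{s+t}{2}\Big)=\frac{g(s)+g(t)}{2}.$$
As $g(0)=0$, the function $g$ is additive. Being non-negative and injective, it is linear with positive slope. So for some $\kappa>0$,
$$\tau(x+ty)=[x'+\kappa ty']\qquad(t\geq0).\tag{5}$$

*Step 4. $\tau$ is locally linear on $\Omega$.* Let $x_0\in\Omega$. Since $x_0\notin A\cup(-A)$, elements of $\operatorname{int}A^*$ take both signs at $x_0$. Hence some $h\in\operatorname{int}A^*$ vanishes at $x_0$. Its kernel has dimension at least two and meets $A$ only at the origin. Choose a small vector $w$ in this kernel, independent of $x_0$, and put
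$$x_i=\frac{x_0}{d}+\Big(i-\frac{d+1}{2}\Big)w,\qquad i=1,\ldots,d.$$
With $F_j=\operatorname{cone}(x_1,\ldots,x_j)$, we have $\sum_ix_i=x_0$ and
$$(y,x_j)\text{ is admissible whenever }0\neq y\in F_{j-1},\quad 2\leq j\leq d.\tag{6}$$
By compactness of the convex hulls of the $x_i$, property (6) survives small perturbations. The determinant is a non-zero polynomial on the affine space of $d$-tuples with sum $x_0$. So we may perturb the $x_i$ into a basis, keeping (6) and the sum. Then $x_0\in\operatorname{int}F_d$.

We prove by induction that on $F_j$ the map $\tau$ is induced by an injective linear map $L$ defined on $\operatorname{span}F_j$. For $j=2$ this is (5). Let $j\geq3$, let $L$ be given on $\operatorname{span}F_{j-1}$, and write $z=x_j$ and $\tau(z)=[z']$.

First, $z'$ is not in the range of $L$. Otherwise, for $y$ in the relative interior of $F_{j-1}$, the images of $\operatorname{cone}(y,z)$ and $F_{j-1}$ would share more than one ray, contrary to injectivity. Next, by (5) and (6),
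$$\tau(y+tz)=[Ly+\kappa(y)tz']\qquad(0\neq y\in F_{j-1},\ t\geq0),$$
where $\kappa(y)>0$ depends only on $[y]$.

Let $y_1,y_2\in F_{j-1}$ be admissible. For small $t>0$ the pair $y_1,y_2+tz$ is admissible too, so (4) yields
$$Ly_1+Ly_2+\kappa(y_1+y_2)tz'\in\operatorname{cone}\big(Ly_1,\ Ly_2+\kappa(y_2)tz'\big).$$
The vectors $Ly_1,Ly_2,z'$ are independent. Hence $\kappa(y_1+y_2)=\kappa(y_2)$, and by symmetry $\kappa(y_1)=\kappa(y_2)$. By (6), every $y\in F_{j-1}\setminus[x_{j-1}]$ forms an admissible pair with $x_{j-1}$. Therefore $\kappa$ is constant, and setting $Lz=\kappa z'$ completes the induction.

*Step 5. Conclusion.* Two injective linear maps that induce the same map of rays on an open set are positive multiples of one another. To see this, compare their values at $x$, $y$ and $(x+y)/2$ for nearby independent $x,y$. Thus a single injective linear map $L$ induces $\tau$ on each component $\Omega_0$.

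In particular, $\dim V'\geq d$. Applying the same result to $T^{-1}$ gives $\dim V'=d$. Then $L\Omega_0$ is a connected open subset of $\Sigma'$, so it lies in a component of $\Omega'$. By symmetry, $\tau$ maps components onto components bijectively, and (2) follows from (3).

Suppose now that $\Omega$ is connected and $A,A'$ have empty interior. Taking closures in $L\Omega=\Omega'$ gives $LB=B'$. Choose $x\in\Omega$ with $x\notin\operatorname{span}A$ and $Lx\notin\operatorname{span}A'$. Then $\langle x\rangle\cap\Omega$ is dense in $\langle x\rangle$, and the corresponding statement holds for $T\langle x\rangle=A'+[Lx]$. By (2),
$$LA+[Lx]=A'+[Lx].$$
The extreme rays other than $[Lx]$ generate $LA$ on the left and $A'$ on the right. So $LA=A'$, and (1) and (2) give $TC=LC$. ∎

**Remark 3.1.** By (1), formula (2) determines $T$ completely. The bound $d\geq3$ is needed: for $A=\{0\}$ and $B=\mathbf R^2_+$, every homeomorphism of the arc of rays induces an order isomorphism. Different components may also carry different maps. For $A=\{0\}\times\mathbf R^2_+$ and $B=\mathbf R\times\mathbf R^2_+$, one may double the first coordinate where it is positive and leave it unchanged elsewhere.

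**Theorem 3.2** (Dualities of frames). Suppose that $\dim V\geq3$, $A$ has empty interior, $\Omega$ is connected and $B'$ contains a line. Then every duality between rich subclasses of $\mathcal P(A,B)$ and $\mathcal P(A',B')$ has the form
$$TC=(LC)^*,\qquad L\text{ invertible},\quad LA=(B')^*,\quad LB=(A')^*.\tag{7}$$
Conversely, (7) defines a duality between the full classes. When the two frames and the two subclasses coincide, $T$ is symmetric if and only if $L=L^T$.

**Proof.** The cone $(B')^*$ has empty interior. By Lemma 2.1, Theorem 3.1 applies to $C\mapsto(TC)^*$ and gives (7). The converse follows from Lemma 2.1.

If the frames coincide, then $TTC=NC$, where $N=(L^T)^{-1}L$ and $NA=A$. So $L=L^T$ implies that $T$ is symmetric. Conversely, if $T$ is symmetric, then $N$ fixes $\langle x\rangle$ for every $x\in\Omega$, and hence fixes every ray of $\Omega$. Thus $L=\rho L^T$ for some $\rho>0$. Transposing gives $\rho=1$. ∎

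We now turn to programs. Let $S$ be a symmetric $l\times l$ matrix and $c\in\mathbf R^l$. We say that $(S,c)$ *represents* $U$ if, for some $e\in K$,
$$U=\{p:Sp+c\in K^*\},\qquad\ker S=\mathbf Re,\qquad c^Te=1.\tag{8}$$

The *elementary programs* are the sets $\{x\}\times(p+K)$ with $p\in\operatorname{int}U$, and the sets
$$\{(x,p)\in\mathbf R^n\times U:\lambda^Tp\geq y^Tx+\alpha\}\quad\text{with }\lambda\in\operatorname{int}K^*.$$
They are linear programs when $K$ and $U$ are polyhedral.

**Theorem 3.3** (Classification). Let $n\geq1$. The class $\mathcal M(n,K,U)$ has a symmetric duality if and only if some $(S,c)$ represents $U$. Its symmetric dualities are exactly the maps
$$TE=\big\{(y,q):x^TQy+b^T(x+y)+p^TSq+c^T(p+q)+\gamma\geq0\quad\forall(x,p)\in E\big\},\tag{9}$$
where $(S,c)$ represents $U$, $Q$ is symmetric and non-singular, $b\in\mathbf R^n$ and $\gamma\in\mathbf R$. Every symmetric duality of a subclass containing the elementary programs is the restriction of such a map.

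**Proof.** In $V=\mathbf R^n\times\mathbf R^l\times\mathbf R$, let $\hat E$ be the closed cone generated by $E\times\{1\}$. Put
$$A=\{0\}\times K\times\{0\},\qquad B=\widehat{\mathbf R^n\times U}.$$
A closed cone that lies in the half-space $t\geq0$, where $t$ is the last coordinate, and has a point with $t>0$ is the closed cone generated by its section at $t=1$. Also, $E$ is proper exactly when $\hat E^*$ meets $\operatorname{int}A^*$. Hence $E\mapsto\hat E$ is an order isomorphism of $\mathcal M(n,K,U)$ onto $\mathcal P(A,B)$, and it matches the elementary members.

Here $\dim V\geq3$, $A$ has empty interior, $B$ contains a line, and $\Omega=\operatorname{int}B$ is convex. So Theorem 3.2 applies. For symmetric invertible $L$, the condition $LB=A^*$ follows from $LA=B^*$ by taking dual cones. It remains to find all symmetric invertible $L$ with $LA=B^*$.

Elements of $B^*$ have zero first component, and $K$ spans $\mathbf R^l$. Therefore such an $L$ has the form
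$$L=\begin{pmatrix}Q&0&b\\0&S&c\\b^T&c^T&\gamma\end{pmatrix}\tag{10}$$
with $Q$ and $S$ symmetric. Since $(0,0,1)\in B^*=LA$, some $e\in K$ satisfies $Se=0$ and $c^Te=1$. Consequently
$$\ker L=\{(x,p,0):Qx=0,\ Sp=0,\ b^Tx+c^Tp=0\}.$$
This kernel is trivial if and only if $Q$ is non-singular and $\ker S=\mathbf Re$. Moreover,
$$(LA)^*=\{(x,p,t):Sp+tc\in K^*\}.\tag{11}$$
Since $(LA)^*=B$, the section at $t=1$ gives (8).

Conversely, let $(S,c)$ represent $U$, and let $Q,b,\gamma$ be as in the statement. The matrix (10) is invertible by the computation of its kernel. Multiplying by $e^T$ shows that the cone (11) lies in $t\geq0$. Its section at $t=1$ is $\mathbf R^n\times U$, so it equals $B$, and $LA=B^*$. Finally, (9) is the section of $(L\hat E)^*$ at $t=1$. ∎

**Corollary 3.1** Let $n\geq1$ and $l\geq2$.

(a) No subclass of $\mathcal M(n,K,\mathbf R^l)$ containing the elementary programs has a symmetric duality. For the Pareto order, this covers every class between the proper linear programs and the proper convex programs.

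(b) The class $\mathcal M(n,\mathbf R^l_+,U)$ has a symmetric duality if and only if, after renumbering the objectives,
$$U=\{p:S_0(p_1,\ldots,p_{l-1})^T\geqq r\},$$
where $r\in\mathbf R^{l-1}$ and $S_0$ is symmetric and non-singular with non-negative entries.

(c) For a given $K$, there is a set $U$ such that $\mathcal M(n,K,U)$ has a symmetric duality if and only if $\dim(K^*\cap e^\perp)=l-1$ for some $e\in K\setminus\{0\}$.

**Proof.** If $U=\mathbf R^l$ in (8), then $S=0$ because $K^*$ is pointed. So $l=1$, which proves (a).

In general, (8) and $U+K=U$ imply $SK\subset K^*$. For $K=\mathbf R^l_+$, this says that $S$ has non-negative entries. Since $Se=0$ and $e\geqq0$, the columns of $S$ indexed by the support of $e$ vanish. The kernel is one-dimensional, so this support is a single index, say $l$. Then $S=\operatorname{diag}(S_0,0)$ and $c_l>0$, and $U$ has the stated form. Conversely, that set is represented by $S=\operatorname{diag}(S_0,0)$ and $c=(-r,1)$. This proves (b).

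For (c), the cone $SK\subset K^*\cap e^\perp$ spans the range $e^\perp$ of $S$, so the condition is necessary. If it holds, choose independent vectors $\lambda^1,\ldots,\lambda^{l-1}\in K^*\cap e^\perp$ and $c\in K^*$ with $c^Te=1$. Put $S=\sum_j\lambda^j(\lambda^j)^T$. Then $\ker S=\mathbf Re$ and $SK\subset K^*$. So (8) defines a closed convex set $U$ with $0\in U$ and $U+K=U$. ∎

The maps (9) give duality theorems in which no weight is fixed. Let $(S,c)$ represent $U$, take $Q=-I$, $b=0$ and $\gamma=0$, and put
$$\lambda(p)=Sp+c,\qquad\pi(p,q)=\lambda(q)^Tp+c^Tq=\lambda(p)^Tq+c^Tp.$$
Split the variables of $E\in\mathcal M(n,K,U)$ into decisions $x$ and right-hand sides $u$. Then (9) reads
$$TE=\{(v,y,q):\pi(p,q)\geq x^Tv+u^Ty\quad\forall(x,u,p)\in E\}.$$

**Primal problem (P):**
$$\textbf{Min }p\qquad\textbf{s.t. }(x,0,p)\in E.$$

**Dual problem (D):**
$$\textbf{Min }q\qquad\textbf{s.t. }(0,y,q)\in TE.$$

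Each objective vector of one problem determines a weight for the other. As in geometric duality [10,11], values are compared through a coupling function. A feasible solution with value $p$ is called weakly efficient if no feasible value lies in $p-\operatorname{int}K$.

**Theorem 3.4** (Weak, strong and converse duality).

(a) Feasible solutions of (P) and (D) satisfy $\pi(p,q)\geq0$. If equality holds, both are weakly efficient.

(b) Suppose that a feasible value $\bar p$ minimizes $\bar\lambda^Tp$ in (P), where $\bar\lambda\in K^*$ and $\bar\lambda^Te=1$. Suppose also that $0$ is interior to the projection of $E$ onto the $u$-space. Then (D) has a feasible solution with $\lambda(q)=\bar\lambda$ and $\pi(\bar p,q)=0$.

(c) Statement (b) remains true with (P), $E$, $u$ and (D), $TE$, $v$ interchanged.

**Proof.** The inequality in (a) follows from the definition of $TE$. In the case of equality, $p$ minimizes the primal objective with weight $\lambda(q)$, and $q$ minimizes the dual objective with weight $\lambda(p)$. Both weights belong to $K^*\setminus\{0\}$ by (8), so both solutions are weakly efficient.

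For (b), the convex function $\omega(u)=\inf\{\bar\lambda^Tp:(x,u,p)\in E\}$ is finite at the interior point $0$ of its domain. So it has a subgradient $y$ there. Since $\bar\lambda-c\in e^\perp$, we can solve $Sq+c=\bar\lambda$. Adding a multiple of $e$ to $q$, we arrange $c^Tq=-\omega(0)$. Then $(0,y,q)\in TE$ and $\pi(\bar p,q)=0$. Statement (c) follows from $TTE=E$. ∎

It remains to ask whether generalized convexity can provide a duality that treats the blocks of a mixed model separately. The *mixed sum* of two programs is
$$E\oplus F=\operatorname{cl}\{(x^1,x^2,p^1+p^2):(x^1,p^1)\in E,\ (x^2,p^2)\in F\}.$$
A *section* of a program $G$ in two blocks is a set $\{(x^2,p):(y,x^2,p+q)\in G\}$, obtained by freezing the first block and shifting the objectives. For one objective, the Legendre transform commutes with mixed sums.

**Theorem 3.5** (Mixed duality). Let $K=\mathbf R^l_+$ with $l\geq2$. Let $\mathcal R_1,\mathcal R_2,\mathcal R$ be classes of programs, convex or not, in $n_1$, $n_2$ and $n_1+n_2$ variables. Suppose that each contains the proper linear programs, and that every non-empty section of a member of $\mathcal R$ belongs to $\mathcal R_2$. If $T_1,T_2,T$ are dualities of these classes onto themselves, then
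$$T(E\oplus F)\neq T_1E\oplus T_2F$$
for some proper linear programs $E$ and $F$.

**Proof.** Suppose that equality always holds. Let $\delta_1,\delta_2$ be the first two unit vectors of $\mathbf R^l$, and put
$$E=\{0\}\times\Big\{p:\sum_ip_i\geq0\Big\},\qquad F_j=\{0\}\times(\delta_j+K)\quad(j=1,2).$$
Let $F_0=F_1\cap F_2=\{0\}\times(\delta_1+\delta_2+K)$. Then
$$E\oplus F_1=E\oplus F_2\supsetneq E\oplus F_0.\tag{12}$$
Let $G=T(E\oplus F_1)$, so that $G=T_1E\oplus T_2F_j$ for $j=1,2$.

For $(y,q)\in T_1E$, the corresponding section $R$ of $G$ contains both $T_2F_1$ and $T_2F_2$. Hence $R\in\mathcal R_2$ and $T_2^{-1}R\subset F_1\cap F_2=F_0$. It follows that $T_2F_0\subset R$. Since $(y,q)$ was arbitrary and $G$ is closed,
$$T(E\oplus F_0)=T_1E\oplus T_2F_0\subset G.$$
Thus $E\oplus F_1\subset E\oplus F_0$, which contradicts (12). ∎

**Remark 3.2.** If both convexity and compatibility with mixed sums are given up, a symmetric duality exists for unrestricted Pareto objectives. The following construction is a form of Tanino's conjugate [9], viewed as a polarity as in [23]. Put
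$$E^\circ=\{(y,q):\max_i(p_i+q_i)\geq x^Ty\quad\forall(x,p)\in E\}.$$
This is a symmetric duality of the class of programs with $E^\circ\neq\emptyset$ and $E^{\circ\circ}=E$.

That class contains every proper convex program $E$. Indeed, let $(x_0,p_0)\notin E$. Lemma 2.1(b) gives $\lambda>0$ with $\sum_i\lambda_i=1$, a vector $y$ and $\varepsilon>0$ such that
$$\lambda^T(p-p_0)\geq y^T(x-x_0)+\varepsilon\quad\text{on }E.$$
Put $q=(y^Tx_0-\varepsilon)(1,\ldots,1)^T-p_0$. Then $(y,q)\in E^\circ$, and this point shows that $(x_0,p_0)\notin E^{\circ\circ}$. Hence convexity cannot be omitted from Corollary 3.1(a).

## 4 Special cases

We conclude by applying the results to particular cones and frames.

(i) *A frozen weight.* Let the ordering cone $K\neq\mathbf R^l$ be closed and solid, but not necessarily pointed. Programs are invariant under the lineality space of $K$, so we define properness and apply Theorem 3.3 in the quotient by that space. For $n\geq1$ and unrestricted objective values, the proper convex programs have a symmetric duality if and only if the quotient is one-dimensional. This means that $K=\{p:\lambda^Tp\geq0\}$ for a single vector $\lambda$, which corresponds to the choice $\lambda=\bar\lambda$ in [7].

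(ii) *Sign constraints and inequality constraints.* The models of [2-7] exchange non-negative variables with inequality constraints. For $n,m,l\geq1$, consider the closed convex sets of points $(x,u,p)\in\mathbf R^n_+\times\mathbf R^m\times\mathbf R^l$ that are stable under increasing $u$ and $p$. Require each set to contain a point with $x>0$ and to satisfy some inequality
$$y^Tu+\lambda^Tp\geq v^Tx+\alpha\quad\text{with }y>0,\ \lambda>0.$$
After homogenization, this is the class $\mathcal P(A,B)$ with
$$A=\{0\}\times\mathbf R_+^{m+l}\times\{0\},\qquad B=\mathbf R^n_+\times\mathbf R^{m+l}\times\mathbf R_+.$$
There is a duality from the class of type $(n,m,l)$ onto that of type $(n',m',l')$ if and only if
$$n'=m+l-1\quad\text{and}\quad n=m'+l'-1.$$
Necessity follows by counting dimensions in (7), and holds for rich subclasses as well. For sufficiency, take a permutation matrix as $L$. In particular, the classical exchange $n'=m$, $m'=n$ is possible only for $l=l'=1$.

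(iii) *One unrestricted objective.* For $K=\mathbf R^l_+$ and $U=\mathbf R^{l-1}_+\times\mathbf R$, we may take
$$\pi(p,q)=p_l+q_l+\sum_{i<l}p_iq_i.$$
The resulting map is a version of Rockafellar's monotone conjugate [22], applied to the best value of the last objective under bounds on the others. If $E=\{(x^1,x^2,p):p\geqq f(x^1)+g(x^2)\}$ belongs to the class, its dual is described by
$$\lambda=(q_1,\ldots,q_{l-1},1)\geqq0,\qquad q_l\geq(\lambda^Tf)^*(y^1)+(\lambda^Tg)^*(y^2).$$
The blocks are linked by a common weight, as in [7], but its free components are now dual objectives. By contrast, Corollary 3.1(c) shows that no choice of $U$ works for second-order cones of dimension at least three, or for cones of positive semidefinite matrices of order at least two.

(iv) *Several right-hand sides.* Let $n,k\geq1$, and let $M\subset\mathbf R^k$ be a closed, pointed, solid cone of parameters. Take $A=\{0\}\times K\times\{0\}$ and $B=\mathbf R^n\times\mathbf R^l\times M$. By Theorem 3.2, a symmetric duality exists if and only if $PK=M^*$ for some invertible linear map $P$. In that case one may take $L(x,p,\mu)=(x,P^T\mu,Pp)$. For orthants the condition is $k=l$. Thus the exchange of objectives and right-hand sides found by Gale et al. [8] is forced.

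(v) *Support functions.* Let $n\geq2$, $A=\{0\}\times\mathbf R^l_+$ and $B=\mathbf R^n\times\mathbf R^l_+$. This class contains the programs $\{(x,p):p_i\geq s(x|C_i)\ \forall i\}$, where $s(\cdot|C_i)$ is the support function of a compact convex set containing the origin. Here $B^*=A$. So the symmetric dualities are given by the symmetric matrices $L=\operatorname{diag}(Q,S)$, where $Q$ is non-singular and $S$ is a permutation matrix times a positive diagonal matrix. For $Q=-I$ and $S=I$, the dual of the program above is
$$\{(y,q):q\geqq0,\ y\in q_1C_1+\cdots+q_lC_l\}.$$

(vi) *Scalar theorems.* For $l=1$ and $U=\mathbf R$, Theorem 3.3 is the characterization of the Legendre transform in [13]. For $l=2$, the cones in (v) are the homogenized epigraphs of non-negative closed convex functions vanishing at the origin. The two permutations give the Legendre transform and the polarity transform, which recovers the classification in [14] for $n\geq2$.
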